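# Optimal Overparameterization for Gradient Descent/Ascent in GANs with a Linear Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Balaji et al. (2021) proved that simultaneous Gradient Descent/Ascent (GDA) reaches a global saddle point of a GAN with a one-hidden layer ReLU generator and a linear discriminator. Their theorem needs width $k\gtrsim md^4\log^3 d$, where $m$ is the output dimension and $d$ is the latent dimension, and a sufficiently large initialization. We determine the width that this model actually requires. First, $k\ge Cm$ suffices for geometric convergence with small enough step sizes, for every latent dimension, sample size $n$ and initialization scale. Under a scale condition implied by the earlier hypotheses, the earlier step sizes and rate are retained. Second, when $n\ge(2+\varepsilon)d$ there is a sharp threshold at $k=2m$. Above it, GDA converges at a dimension-free rate from every initialization and for every data set. Below it, no choice of the trained weights fits a given nonzero mean. We also compute the exact probability, at every finite size, that GDA fits all data from all initializations. The main tool is a convergence theorem that allows the Jacobian to change substantially during training.

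## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) is trained through a min-max game between a generator and a discriminator, usually by Gradient Descent/Ascent (GDA). The game is non-convex in the generator, and GDA can cycle. Even a two-sided Polyak–Łojasiewicz condition does not ensure that the GDA flow converges (Mourrat, 2026). Wide networks nevertheless tend to train well, which raises the question of how much width is needed.

In supervised learning, the usual explanation is *lazy training*: a wide network stays close to its linearization at initialization (Du et al., 2019; Chizat et al., 2019; Oymak & Soltanolkotabi, 2020). Balaji et al. (2021) carried this idea over to GANs. For a one-hidden layer generator and a linear discriminator, they proved global convergence of simultaneous GDA at width $k\ge Cmd^4\log^3d$.

We know of no better bound for this model, and related results concern different settings. Lei et al. (2020) study one-layer generators. Du (2021) shows that implicit and predictive updates reach a neighborhood of the optimum. Patel & Vlatakis-Gkaragkounis (2025) treat a broader class of games, using alternating updates, smooth activations and width cubic in the sample size.

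Our starting point is that the average output of one ReLU neuron is a convex function of its weights. GDA makes each neuron perform subgradient ascent or descent on this function. Ascent never reduces the norm of the gradient, and descent can raise the function only by a discretization error. These facts hold at any distance from initialization.

Our contributions are as follows.

- We reduce the width from $Cmd^4\log^3d$ to the optimal order $Cm$, for all $n$, $d$ and initialization scales (Theorem 2.1).
- For $n\ge(2+\varepsilon)d$ we prove that the threshold is exactly $2m$, and that above it no assumption on the initialization is needed (Theorem 2.2). Theorem 2.3 gives an exact formula at finite size.
- We give a deterministic convergence criterion for GDA that needs neither smoothness nor a nearly constant Jacobian (Theorem A.2).

## 2 Theoretical results

### 2.1 Problem formulation

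We use the model of Balaji et al. (2021). The data $x_1,\dots,x_n\in\mathbb R^m$ have mean $\bar x$. The generator is $z\mapsto V\,\mathrm{ReLU}(Wz)$, where $W\in\mathbb R^{k\times d}$ is trained and $V\in\mathbb R^{m\times k}$ is fixed. The latent vectors $z_1,\dots,z_n$ are the rows of $Z\in\mathbb R^{n\times d}$. The matrices $V$ and $Z$ are independent, with i.i.d. $\mathcal N(0,\sigma_v^2)$ and $\mathcal N(0,\sigma_z^2)$ entries. Put

$$f(W)=\frac1n\sum_{i=1}^nV\,\mathrm{ReLU}(Wz_i),\qquad r(W)=\bar x-f(W).$$

With the discriminator $x\mapsto\langle h,x\rangle$, the game is

$$\min_W\max_{h\in\mathbb R^m}\ \mathcal L(W,h)=\langle h,r(W)\rangle-\tfrac12\|h\|^2 .$$

Simultaneous GDA, with the convention $\mathrm{ReLU}'(0)=1$, is

$$h_{t+1}=h_t+\mu\nabla_h\mathcal L(W_t,h_t),\qquad W_{t+1}=W_t-\eta\nabla_W\mathcal L(W_t,h_t).$$

We write $r_t=r(W_t)$ and parameterize the step sizes as in the earlier work:

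$$0<\mu\le1,\qquad \eta=\frac{\bar\eta\,\mu}{324\,k\,\frac{d+(n-1)/\pi}{n}\,\sigma_v^2\sigma_z^2},\qquad\bar\eta>0. \tag{1}$$

If $r_t$ decays geometrically, so do $h_t$ and $W_{t+1}-W_t$. The iterates then converge to a point $(W_\infty,0)$ with $r(W_\infty)=0$. This is a global saddle point, because $\mathcal L(W_\infty,h)\le0=\mathcal L(W,0)$ for all $W$ and $h$.

### 2.2 Measuring overparameterization

We measure overparameterization by the width $k$. By *random initialization* we mean that $h_0=0$ and that $W_0$ has i.i.d. $\mathcal N(0,\sigma_w^2)$ entries, independent of $V$ and $Z$. Theorem 2.1 of Balaji et al. (2021) assumes random initialization, $\bar\eta\le1$, and

$$k\ge Cmd^4\log^3d,\qquad \|\bar x\|\le md^{5/2}(\log d)^{3/2}\,\sigma_v\sigma_w\sigma_z. \tag{2}$$

It concludes that $\|r_t\|\le5(1-10^{-5}\bar\eta\mu)^t\|r_0\|$. Its failure probability includes the terms $(n+5)e^{-m/1500}$ and $(2k+2)e^{-d/216}$.

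### 2.3 Results for one-hidden layer generators and linear discriminators

**Theorem 2.1 (Linear width).** *There are absolute constants $C,c>0$ with the following property. Let $n,d,m\ge1$, the scales $\sigma_v,\sigma_w,\sigma_z>0$ and the data be arbitrary, and assume*

$$k\ge Cm .$$

*Under random initialization, with probability at least $1-Ce^{-ck}-3e^{-(n+d)/50}$, there is $\eta_*=\eta_*(V,Z,W_0,\bar x)>0$ such that all step sizes (1) with $\bar\eta\le\eta_*$ give*

$$\|r_t\|\le C(1-c\bar\eta\mu)^t\|r_0\|\qquad\text{for all }t\ge0. \tag{3}$$

*If in addition*

$$\|\bar x\|\le c\,k\sqrt d\;\sigma_v\sigma_w\sigma_z, \tag{4}$$

*then one can take $\eta_*=1$, and*

$$\|r_t\|\le\sqrt2\,(1-10^{-5}\bar\eta\mu)^t\|r_0\|. \tag{5}$$

For $d\ge2$, the conditions (2) with a large constant imply both $k\ge Cm$ and (4). For $d=1$ the earlier probability bound is vacuous. Theorem 2.1 therefore contains the earlier theorem, and it removes the latent dimension from the width. Its failure probability also no longer grows with $n$ or $k$.

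The next result identifies the optimal constant once the sample size exceeds twice the latent dimension.

**Theorem 2.2 (Sharp threshold).** *There is an absolute constant $C$ such that for each $\varepsilon\in(0,1)$ the following holds with some $c_\varepsilon>0$.*

*(i) Let $k\ge(2+\varepsilon)m$ and $n\ge(2+\varepsilon)d$. With probability at least $1-Ce^{-c_\varepsilon k}-Ce^{-c_\varepsilon n}$ over $(V,Z)$,*

$$\|r_t\|+\|r_t-h_t\|\le2(1-c_\varepsilon\bar\eta\mu)^t\big(\|r_0\|+\|r_0-h_0\|\big)$$

*holds simultaneously for all $t$, all data, all initializations $(W_0,h_0)$ and all step sizes (1) with $\bar\eta\le c_\varepsilon$.*

*(ii) Let $k\le(2-\varepsilon)m$, let $n,d$ be arbitrary, and fix $\bar x$. With probability at least $1-Ce^{-c_\varepsilon m}$,*

$$\inf_W\|r(W)\|\ge\tfrac12\sqrt\varepsilon\,\|\bar x\|.$$

Part (ii) is a quantitative form of the classical threshold for random cones (Wendel, 1962; Donoho & Tanner, 2010). The new statement is part (i): GDA succeeds essentially as soon as a fitting generator exists.

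Some condition on $n$ is needed for the constant $2$, even under random initialization. When $n=1$, about half of the neurons start inactive and never move. Part (ii), applied to the remaining columns of $V$, then shows that $k\le(4-\varepsilon)m$ is insufficient for large $m$.

The transition can also be described exactly. Call $(V,Z)$ *globally trainable* if there is $\eta_*>0$ such that $r_t\to0$ for all data, all initializations and all step sizes (1) with $\bar\eta\le\eta_*$. Vectors *positively span* a space if every point of it is a nonnegative combination of them.

**Theorem 2.3 (Exact probability).** *Almost surely, $(V,Z)$ is globally trainable if and only if the columns of $V$ positively span $\mathbb R^m$ and the $z_i$ positively span $\mathbb R^d$. In that case convergence is geometric for small enough $\bar\eta$. For all $k,m,n,d\ge1$, this event has probability*

$$\mathbb P\big(\mathrm{Bin}(k-1,\tfrac12)\ge m\big)\cdot\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\ge d\big).$$

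### 2.4 Does the analysis extend beyond Gaussian weights?

The convergence mechanism is deterministic and applies to arbitrary $V$ and $Z$.

**Theorem 2.4 (Informal version of Theorem A.2).** *Suppose that, throughout a large enough ball around $W_0$, every direction of the residual can be reduced by neurons whose slopes are bounded below. Then GDA with a small enough ratio $\eta/\mu$ converges geometrically.*

Different neurons may serve different directions, and a neuron needs to be effective only for increasing its output or only for decreasing it. In contrast, the general theorem of Balaji et al. (2021) requires the Jacobian to stay close to its initial value. Our argument does use the convexity of each neuron's average output, so it does not cover deep generators or nonlinear discriminators.

## 3 Conclusion

For this GAN, GDA needs width $\Theta(m)$, and the threshold is $2m$ when $n\ge(2+\varepsilon)d$. One quantitative question remains. If $n<(2+\varepsilon)d$ and the initialization is so small that (4) fails, we obtain $\eta_*$ by compactness and give no explicit lower bound for it. In the other cases, the admissible $\bar\eta$ does not depend on the dimensions or the data. We have not optimized the numerical constants.

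# Appendix

## A Proofs

Sections A.1 and A.2 fix notation and outline the argument. Section A.3 proves the deterministic theorem. Section A.4 states auxiliary lemmas, which are proved in Appendix B. The main theorems follow in Sections A.5–A.7.

### A.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $a_\pm=\max(\pm a,0)$. The columns of $V$ are $v_j$, the rows of $W$ are $w_j$, and $V_S$ is the submatrix with columns in $S$. Define

$$g(w)=\frac1n\sum_i\langle z_i,w\rangle_+,\qquad q(w)=\frac1n\sum_iz_i\mathbf 1\{\langle z_i,w\rangle\ge0\}.$$

The function $g$ is convex, $q(w)\in\partial g(w)$, and $\langle q(w),w\rangle=g(w)$. With $g(W)=(g(w_j))_{j\le k}$ we have $f(W)=Vg(W)$. Put $e_t=r_t-h_t$ and $P_t=\|r_t\|+\|e_t\|$. GDA becomes

$$h_{t+1}=h_t+\mu e_t,\qquad w_{t+1,j}=w_{t,j}+s_{t,j}\,q(w_{t,j}),\qquad s_t=\eta V^\top h_t .$$

The upward and downward slopes of a neuron are

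$$\alpha_+(w)=\|q(w)\|\ \ (w\ne0),\qquad\alpha_+(0)=\|q(q(0))\|,\qquad\alpha_-(w)=\min_{p\in\partial g(w)}\|p\|.$$

**Normalization.** For $a,b>0$, replacing $(V,Z,W,\eta)$ by $(aV,bZ,W/(ab),\eta/(ab)^2)$ preserves $r_t$, $h_t$, $\bar\eta$ and $\sigma_v\sigma_w\sigma_z$. We may therefore assume

$$\sigma_v^2=\frac1{4k},\qquad\sigma_z^2=\frac n{4(n+d)},\qquad\text{so that}\qquad\frac4{81}\bar\eta\mu\le\eta\le\frac16\bar\eta\mu. \tag{6}$$

The last bounds use $(n+d)/\pi\le d+(n-1)/\pi\le n+d$. We write $\sigma=\sigma_w\sigma_z\sqrt d$. Multiplying $(\bar x,W_0,h_0)$ by a positive number multiplies the whole trajectory by that number.

The deterministic arguments assume

$$\|V\|\le1,\qquad\|Z\|\le\sqrt n. \tag{7}$$

Every subgradient of $g$ has the form $Z^\top y/n$ with $y\in[0,1]^n$. Under (7) it has norm at most one, so $g$ is $1$-Lipschitz.

**Standard tools.** Besides Hoeffding's inequality, we use the following results. For (T1)–(T3) see Vershynin (2018, Chapters 4–8).

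- **(T1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. An $N\times D$ standard Gaussian matrix has expected norm at most $\sqrt N+\sqrt D$.
- **(T2)** Take $k\ge C_\delta m$ i.i.d. vectors in $\mathbb R^m$ whose sub-Gaussian norm is bounded by an absolute constant. With probability at least $1-2e^{-c_\delta k}$, their empirical second-moment matrix is within $\delta$ of its mean.
- **(T3)** Take $k\ge C_\delta m$ i.i.d. samples and a class of sets of VC dimension $O(m)$. With probability at least $1-2e^{-c_\delta k}$, all empirical frequencies are within $\delta$ of their means.
- **(T4)** (Gordon, 1988; Thrampoulidis et al., 2014, Theorem II.1(i).) Let $G,\mathsf a,\mathsf b$ have independent standard Gaussian entries, let $x,y$ range over compact sets, and let $\psi$ be continuous. Then
$$\mathbb P\big(\min_x\max_y\ y^\top Gx+\psi(x,y)<t\big)\le2\,\mathbb P\big(\min_x\max_y\ \|x\|\langle\mathsf a,y\rangle+\|y\|\langle\mathsf b,x\rangle+\psi(x,y)\le t\big).$$
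- **(T5)** (Brezis, 1973, Chapter III.) From every starting point, $\dot y\in-\partial g(y)$ has a unique Lipschitz solution on $[0,\infty)$. Along it, $\frac{d}{ds}g(y)=-\alpha_-(y)^2$ almost everywhere.

### A.2 Proof sketch of the main results

**Step 1: One neuron.** A single descent step can increase $g$ because of the kinks. Over $T$ comparable steps of the same sign, however, the error grows like $\sqrt T$ while the progress grows like $T$.

**Step 2: Blocks of iterations.** We group the iterations into long blocks during which the discriminator hardly changes. Most neurons keep their direction during a block, so Step 1 shows that $P_t$ contracts.

**Step 3: Positive spanning.** If the $z_i$ positively span, every neuron can always increase its output. If the $v_j$ positively span, such increases can reduce any residual. This gives Theorems 2.2(i) and 2.3.

**Step 4: Arbitrary sample size.** For small $n$, neurons can become permanently inactive. Under (4), few activations change sign and a direct Lyapunov argument applies. Otherwise, we show that the residual stays nearly parallel to $\bar x$ until it is small. A fixed fraction of the neurons then has large slopes, and Step 2 finishes the proof.

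### A.3 Analysis of GDA: a neuron-by-neuron perspective

**Lemma A.1.** *Assume (7). Let $w_{t+1}=w_t+s_tq(w_t)$ for $0\le t<T$, where the scalars $s_t$ are nonzero and have a common sign $\pm$. Put $S=\sum_t|s_t|$. Then there is $\tilde w$ with $\|\tilde w-w_0\|\le S$ and*

$$\pm\big(g(w_T)-g(w_0)\big)\ge\alpha_\pm(\tilde w)^2S-\Big(2\sum_ts_t^2\Big)^{1/2}.$$

**Proof.** Suppose the steps are positive. Monotonicity of $\partial g$ gives $\langle q(w_{t+1})-q(w_t),q(w_t)\rangle\ge0$, so $\|q(w_t)\|$ is nondecreasing. Convexity gives $g(w_{t+1})-g(w_t)\ge s_t\|q(w_t)\|^2$. Summing proves the claim with $\tilde w=w_0$ when $w_0\neq 0$. If $w_0=0$, then $q(w_1)=q(q(0))$, and omitting the first step loses at most $s_0$.

For negative steps we use the standard comparison between an Euler scheme and a monotone flow. Let $\dot y=-p$, with $p\in\partial g(y)$, be the flow (T5) from $w_0$. Let $x(s)$, $0\le s\le S$, interpolate the iterates linearly, spending time $|s_t|$ on step $t$. During that step, monotonicity gives

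$$\tfrac12\tfrac d{ds}\|x-y\|^2=-\langle q(w_t)-p,x-y\rangle\le-\langle q(w_t)-p,x-w_t\rangle\le2\|x-w_t\|.$$

Integrating yields $\|w_T-y(S)\|^2\le2\sum_ts_t^2$. The function $\alpha_-$ takes finitely many values, so it has a minimizer $\tilde w$ on $y([0,S])$. By (T5), $g(y(S))\le g(w_0)-\alpha_-(\tilde w)^2S$. The claim follows because $g$ is $1$-Lipschitz. ∎

**Definition.** For $\kappa\ge1$, a matrix $W$ is *$\kappa$-regular* if every $u\in\mathbb R^m$ satisfies

$$\sum_{j=1}^k\Big(\alpha_+(w_j)^2\langle v_j,u\rangle_+^2+\alpha_-(w_j)^2\langle v_j,u\rangle_-^2\Big)\ge\frac{\|u\|^2}\kappa .$$

The potential $P_t$ combines the residual with the lag of the discriminator, as is usual in two-time-scale analyses (see, e.g., Doan, 2021).

**Theorem A.2.** *Assume (7), and let $(W_0,h_0)$ be arbitrary. Suppose that every $W$ with $\|W-W_0\|_F\le16\kappa P_0$ is $\kappa$-regular. If $0<\mu\le1$ and $0<\eta\le10^{-6}\mu\kappa^{-3}$, then*

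$$P_t\le2e^{-\eta t/(8\kappa)}P_0\qquad\text{for all }t\ge0.$$

**Proof. Part I: One-step bounds.** By (7),

$$\|r_{t+1}-r_t\|\le\|W_{t+1}-W_t\|_F\le\|s_t\|\le\eta P_t,\qquad e_{t+1}=(1-\mu)e_t+r_{t+1}-r_t. \tag{8}$$

In particular,

$$P_{t+1}\le(1+2\eta)P_t. \tag{9}$$

Let $T=\lfloor1/(200\kappa\eta)\rfloor$ and $\delta=\eta T$. The step size condition gives

$$\frac1{400\kappa}\le\delta\le\frac1{200\kappa},\qquad T\ge\mu T\ge2500\kappa^2,\qquad\frac{2\eta}\mu\le\frac\delta{8\kappa}. \tag{10}$$

We prove by induction on $l$ that

$$P_{(l+1)T}\le\Big(1-\frac\delta{8\kappa}\Big)P_{lT}. \tag{11}$$

Write $r,e,P$ for the values at time $lT$, and $r^+,e^+,P^+$ for those at time $(l+1)T$. Let $B=\{lT,\dots,(l+1)T-1\}$. By (9), $P_t\le2P$ on $B$. Hence (8) and (10) give

$$\|r^+-r\|\le2\delta P,\qquad\|e^+\|\le(1-\mu)^T\|e\|+\frac{2\eta}\mu P\le\frac12\|e\|+\frac\delta{8\kappa}P. \tag{12}$$

The induction hypothesis for the earlier blocks also gives

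$$\sum_{t<(l+1)T}\|s_t\|\le2\delta\sum_{i\le l}P_{iT}\le16\kappa P_0. \tag{13}$$

If $\|e\|\ge8\delta P$, then (12) gives $P^+\le(1-\delta)P$, and (11) holds. From now on assume $\|e\|<8\delta P$, so that $\|r\|\ge0.9P$.

**Part II: Variation of the discriminator.** Put $y_j=\langle v_j,r\rangle$ and $\Delta_j=\max_{t\in B}|\langle v_j,h_t-r\rangle|$. By (8), $\mu\|e_t\|\le\|e_t\|-\|e_{t+1}\|+\eta P_t$, so $\sum_{t\in B}\mu\|e_t\|\le\|e\|+2\delta P$. Also,

$$\Delta_j\le|\langle v_j,e\rangle|+\sum_{t\in B}\mu|\langle v_j,e_t\rangle|.$$

Minkowski's inequality and $\|V\|\le1$ therefore give

$$\|\Delta\|\le2\|e\|+2\delta P\le20\delta\|r\|. \tag{14}$$

**Part III: Progress of each neuron.** Let $a_j$ be the change of $g(w_j)$ over the block, and let $\pm$ be the sign of $y_j$. We claim that some $\tilde w_j$ within distance $\sum_{t\in B}|s_{t,j}|$ of $w_{lT,j}$ satisfies

$$y_ja_j\ge\frac\delta2\alpha_\pm(\tilde w_j)^2y_j^2-\frac{3\delta}{\sqrt T}y_j^2-8\delta\Delta_j^2. \tag{15}$$

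If $|y_j|>2\Delta_j$, every $s_{t,j}$ with $t\in B$ has the sign of $y_j$, and $\frac12\eta|y_j|\le|s_{t,j}|\le\frac32\eta|y_j|$. Lemma A.1 then gives (15).

Otherwise $|a_j|\le3\delta\Delta_j$, so $y_ja_j\ge-6\delta\Delta_j^2$. Since $\frac\delta2y_j^2\le2\delta\Delta_j^2$, (15) holds with $\tilde w_j=w_{lT,j}$.

**Part IV: Contraction.** By (13) and Minkowski's inequality, the matrix with rows $\tilde w_j$ lies within $16\kappa P_0$ of $W_0$. It is therefore $\kappa$-regular. We have

$$\|r^+\|^2=\|r\|^2-2\sum_jy_ja_j+\|r^+-r\|^2.$$

Summing (15), and using (12), (14) and then (10), we get

$$\|r^+\|^2\le\Big[1-\delta\Big(\frac1\kappa-\frac6{\sqrt T}-6400\delta^2-9\delta\Big)\Big]\|r\|^2\le\Big(1-\frac\delta{2\kappa}\Big)\|r\|^2 .$$

Thus $\|r^+\|\le(1-\frac\delta{4\kappa})\|r\|$. Adding the bound on $\|e^+\|$ in (12) proves (11). Finally, (9) and (11) give $P_t\le e^{3\delta}e^{-\eta t/(8\kappa)}P_0$, and $e^{3\delta}\le2$. ∎

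### A.4 Lemmas on the random model and the small-step limit

We use the normalization (6) and fix $\zeta=10^{-4}$.

**Lemma A.3 (Positive spanning with a margin).** *Let $G$ be an $N\times D$ standard Gaussian matrix with $N\ge(2+\varepsilon)D$. With probability at least $1-Ce^{-c_\varepsilon N}$, we have $\|(Gu)_+\|_1\ge c_\varepsilon N\|u\|$ for all $u$.*

**Lemma A.4 (Output layer).** *There is an absolute constant $\beta_1>0$ such that, for $k\ge Cm$, the following hold with probability at least $1-Ce^{-ck}$:*

- *(a) $\|V\|\le1$;*
- *(b) $\|V_S\|^2\le\zeta$ whenever $|S|\le\beta_1k$;*
- *(c) $V_SV_S^\top\succeq(\zeta^3/128)I$ whenever $|S|\ge\zeta k$.*

Put $\beta=\beta_1\zeta^2/8$. In the next lemma, $w\sim\mathcal N(0,\sigma_w^2I_d)$ is independent of $Z$.

**Lemma A.5 (Latent sample).** *There is an absolute constant $\theta>0$ such that, with probability at least $1-3e^{-(n+d)/50}$,*

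$$\|Z\|\le\sqrt n,\qquad\nu:=\mathbb E_w\|q(w)\|^2\ge\frac1{180},\qquad\frac1n\sum_i\mathbb P_w\big(|\langle z_i,w\rangle|\le\theta\sigma\big)\le\frac\beta2 .$$

**Lemma A.6 (Initialization).** *Fix $\chi>0$ and a matrix $Z$ satisfying the conclusions of Lemma A.5. For $k\ge C_\chi m$, the following hold with probability at least $1-Ce^{-c_\chi k}$:*

- *(a) $\|f(W_0)\|\le\chi\sigma\sqrt k$;*
- *(b) at most $\beta nk$ pairs $(i,j)$ have $|\langle z_i,w_{0,j}\rangle|\le\theta\sigma$;*
- *(c) $\big\|\sum_j\|q(w_{0,j})\|^2v_jv_j^\top-\frac\nu4I\big\|\le\zeta$.*

**Lemma A.7 (Small-step limit).** *Assume (7), and fix the data, the initialization and $\tau_0>0$. Every sequence of step sizes with $\mu\le1$ and $\eta/\mu\to0$ has a subsequence along which $W_{\lfloor\tau/\eta\rfloor}\to W(\tau)$ uniformly on $[0,\tau_0]$ and $e_{\lfloor\tau/\eta\rfloor}\to0$ for each $\tau\in(0,\tau_0]$. The limit is Lipschitz. With $r(\tau)=r(W(\tau))$, it satisfies*

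$$\dot w_j=\langle v_j,r\rangle\,p_j,\qquad p_j\in\partial g(w_j)\quad\text{a.e.}, \tag{16}$$

*and $\|r(\tau)\|$ is nonincreasing.*

**Lemma A.8 (The curve of a neuron).** *For almost every $(Z,w_0)$ with $\|Z\|\le\sqrt n$, there is a $1$-Lipschitz curve $\gamma:\mathbb R\to\mathbb R^d$, determined by $(Z,w_0)$, with $\gamma(0)=w_0$ and $\gamma'\in\partial g(\gamma)$ a.e. It has the following properties.*

- *(a) $g\circ\gamma$ is nondecreasing, and $g(\gamma(s))-g(w_0)\ge s\|q(w_0)\|^2$ for $s\ge0$.*
- *(b) Let $s:[0,\tau]\to[0,\infty)$ be $C^1$ with $s(0)=0$. Every Lipschitz solution of $\dot w\in\dot s\,\partial g(w)$ with $w(0)=w_0$ equals $\gamma\circ s$.*

### A.5 Proof of Theorem 2.1

We work on the events of Lemmas A.4–A.6. Put $c_0=\theta\sqrt\beta/5760$. The absolute constant $\chi\le c_0/2$ is fixed in Section A.5.2. Under (6), condition (4) with $c=c_0$ reads $\|\bar x\|\le c_0\sigma\sqrt k/2$.

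#### A.5.1 The case $\|\bar x\|\le c_0\sigma\sqrt k/2$

We use the time-varying linear system of Balaji et al. (2021). We also count sign changes, as in Du et al. (2019) and Oymak & Soltanolkotabi (2020). Counting over all samples at once, through $\|Z\|$, avoids a loss in $d$.

Put $R=\theta\sigma\sqrt{\beta k}$. Lemma A.6(a) gives $\|r_0\|\le R/5760$. Suppose $\|W-W_0\|_F\le R$. By Lemma A.6(b), the number of pairs $(i,j)$ whose activation differs between $W$ and $W_0$ is at most

$$\beta nk+\frac{\|(W-W_0)Z^\top\|_F^2}{\theta^2\sigma^2}\le2\beta nk.$$

Consequently,

$$\sum_j\|q(w_j)-q(w_{0,j})\|^2\le\frac{\|Z\|^2}{n^2}\,2\beta nk\le2\beta k. \tag{17}$$

Suppose that $W_t$ and $W_{t+1}$ both lie in this ball. Integrating along the segment between them gives $r_{t+1}=r_t-\eta K_th_t$, where

$$K_t=\sum_jD_{t,j}v_jv_j^\top,\qquad D_{t,j}=\int_0^1\big\langle q\big((1-u)w_{t,j}+uw_{t+1,j}\big),\,q(w_{t,j})\big\rangle\,du.$$

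By (17), the vector $(D_{t,j}-\|q(w_{0,j})\|^2)_j$ has norm at most $2\sqrt{2\beta k}$. Its entries are at most $2$ in absolute value, and at most $8\beta k/\zeta^2=\beta_1k$ of them exceed $\zeta$ in absolute value. Lemmas A.4(a,b) and A.6(c) give $\|K_t-\frac\nu4I\|\le4\zeta\le\nu/8$. For $\bar\eta\le1$, the symmetric matrix $M=\eta K_t/\mu$ therefore satisfies

$$\frac\eta{1440\mu}I\preceq M\preceq\frac1{16}I.$$

Let $\Phi_t=\|r_t\|^2+\|e_t\|^2$. Dropping the index $t$, the update is $r\mapsto r-\mu Mh$ and $e\mapsto e-\mu(e+Mh)$, with $h=r-e$. Hence

$$\Phi_{t+1}-\Phi_t=-2\mu\big(r^\top Mr+\|e\|^2-e^\top Me\big)+\mu^2\big(\|Mh\|^2+\|e+Mh\|^2\big).$$

We have $\|e+Mh\|^2\le\frac32\|e\|^2+3\|Mh\|^2$ and $\|Mh\|^2\le\frac18r^\top Mr+\frac1{128}\|e\|^2$. Since $\mu\le1$,

$$\Phi_{t+1}-\Phi_t\le-\mu\Big(r^\top Mr+\frac14\|e\|^2\Big)\le-\frac\eta{1440}\Phi_t. \tag{18}$$

It remains to check that the iterates stay in the ball. Suppose that (18) holds for all steps before $t$. As $\Phi_0=2\|r_0\|^2$, we get $P_i\le\sqrt{2\Phi_i}\le2(1-\eta/2880)^i\|r_0\|$ for $i\le t$. By (8), both $W_t$ and $W_{t+1}$ are then within $5760\|r_0\|\le R$ of $W_0$. So (18) holds at step $t$, and by induction at every step.

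Thus $\|r_t\|\le\sqrt2(1-\eta/2880)^t\|r_0\|$. By (6), $\eta/2880\ge10^{-5}\bar\eta\mu$, which proves (5).

#### A.5.2 The case $\|\bar x\|>c_0\sigma\sqrt k/2$

By scaling and the rotation invariance of $V$, assume $\bar x=(1,0,\dots,0)$. Split off the first coordinate by writing $v_j=(\xi_j,v_j^\perp)$ and $r=(r^\parallel,r^\perp)$. Let $V^\perp$ have columns $v_j^\perp$. Fix the absolute constants

$$\Lambda=\frac{1440}\zeta,\quad R_1=\frac{\sqrt\zeta}{2880},\quad\kappa=\frac{128(5760\Lambda)^2}{\zeta^3},\quad\rho=\frac{R_1}{100\kappa},\quad\tau_0=\frac\Lambda\rho .$$

Next choose $\lambda\in(0,1)$ so small that

$$15\lambda\tau_0\rho^{-2}e^{5\tau_0/\rho}\le\rho,\qquad\lambda+\sqrt{2\Lambda\lambda}\le\rho. \tag{19}$$

Set $\chi=c_0\lambda/2$. Lemma A.6(a) gives $\|f(W_0)\|\le\lambda$.

**Part I: A reference path.** Let $\gamma_j$ be the curve of Lemma A.8 through $w_{0,j}$. For $\ell\ge0$, let $\overline W(\ell)$ have rows $\gamma_j(\xi_j\ell)$, and put $b(\ell)=g(\overline W(\ell))-g(W_0)$. This path is independent of $V^\perp$. Since $\|\xi\|\le1$, the map $b$ is $1$-Lipschitz, and $b(0)=0$. Define

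$$H=\big\{j:\ \|q(w_{0,j})\|^2\ge\tfrac1{360},\ \ \tfrac12\le\sqrt k\,\xi_j\le1\big\}.$$

Given $Z$, the two conditions are independent. Their probabilities are at least $\nu-\frac1{360}\ge\frac1{360}$ and $0.13$. By Hoeffding's inequality, $|H|\ge2\zeta k$ except with probability $e^{-ck}$.

Lemma A.8(a) gives $\xi_jb_j(\ell)\ge0$ for all $j$, and $b_j(\ell)\ge\ell/(720\sqrt k)$ for $j\in H$. Hence

$$2\ell/\Lambda\le\langle\xi,b(\ell)\rangle\le\ell. \tag{20}$$

Condition on $(Z,W_0,\xi)$ with $\|\xi\|\le1$, and consider

$$I=\int_0^\Lambda\|V^\perp b(\ell)\|\,\frac{d\ell}\ell .$$

This is a $\Lambda$-Lipschitz function of $V^\perp$ with mean at most $\Lambda\sqrt{m/(4k)}$. By (T1), for $k\ge Cm$ we have $I\le\lambda$ except with probability $e^{-ck}$. If $\|V^\perp b(\ell)\|=x$ for some $\ell\le\Lambda$, the Lipschitz property forces $I\ge x^2/(2\Lambda)$. We may therefore assume

$$I\le\lambda,\qquad\max_{\ell\le\Lambda}\|V^\perp b(\ell)\|\le\sqrt{2\Lambda\lambda}. \tag{21}$$

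The rest of the proof is deterministic.

**Part II: Regularity near the path.** We claim that $W$ is $\kappa$-regular whenever $\|W-\overline W(\ell)\|_F\le R_1$ for some $\ell\in[\frac12,\Lambda]$.

At most $\zeta k$ rows of $W$ differ from those of $\overline W(\ell)$ by more than $1/(2880\sqrt k)$. So at least $\zeta k$ indices $j\in H$ satisfy

$$g(w_j)-g(w_{0,j})\ge\frac1{2880\sqrt k},\qquad\|w_j-w_{0,j}\|\le\frac{2\Lambda}{\sqrt k}.$$

By convexity, every subgradient at such a $w_j$ has norm at least $1/(5760\Lambda)$. Also $w_j\ne0$, so both slopes obey this bound. Lemma A.4(c) proves the claim.

**Part III: The limit follows the path.** Let $W(\tau)$ be any limit from Lemma A.7, and put $\ell(\tau)=\int_0^\tau r^\parallel$. Let $\tau_1$ be the first time at which $r^\parallel=\rho$ or $\ell=\Lambda$. Then $0<\tau_1\le\tau_0$. On $[0,\tau_1]$ we have $\rho\le r^\parallel\le2$, and hence $\rho\tau\le\ell(\tau)\le2\tau$.

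Define the nondecreasing functions

$$Y_j(\tau)=|\langle v_j^\perp,r^\perp(0)\rangle|+\int_0^\tau|\langle v_j^\perp,r^\perp(u)-r^\perp(0)\rangle|\frac{du}u,$$

$$\Theta(\tau)=\|r^\perp(0)\|+\int_0^\tau\|r^\perp(u)-r^\perp(0)\|\frac{du}u .$$

They are finite because $r$ is Lipschitz. They satisfy $\|Y(\tau)\|\le\Theta(\tau)$ and $\int_0^\tau|\langle v_j^\perp,r^\perp\rangle|\le\tau Y_j(\tau)$. We claim that, for $\tau\le\tau_1$,

$$E_j(\tau):=\|w_j(\tau)-\gamma_j(\xi_j\ell(\tau))\|\le\frac5\rho\,\tau Y_j(\tau). \tag{22}$$

Put $s_j(\tau)=\int_0^\tau\langle v_j,r\rangle$, so that $|s_j(\tau)-\xi_j\ell(\tau)|\le\tau Y_j(\tau)$. There are three cases.

1. Suppose $\xi_j\le0$. Then $\xi_jr^\parallel\le0$, so (16) and monotonicity of $\partial g$ give $\frac12\frac d{d\tau}E_j^2\le|\langle v_j^\perp,r^\perp\rangle|E_j$. Thus $E_j(\tau)\le\tau Y_j(\tau)$.
2. Suppose $\xi_j>0$ and $s_j\ge0$ on $[0,\tau]$. Lemma A.8(b) gives $w_j(\tau)=\gamma_j(s_j(\tau))$. Again $E_j(\tau)\le\tau Y_j(\tau)$.
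3. Suppose $\xi_j>0$ and $s_j(u)<0$ for some $u\le\tau$. Then $\xi_j\rho u\le uY_j(\tau)$, so $\xi_j\le Y_j(\tau)/\rho$. Comparing both points with $w_{0,j}$ gives $E_j(\tau)\le2\xi_j\ell(\tau)+\tau Y_j(\tau)\le5\tau Y_j(\tau)/\rho$.

This proves (22). Since $r^\perp(\tau)-r^\perp(0)=-V^\perp\big(g(W(\tau))-g(W_0)\big)$, it follows that

$$\Theta'(\tau)\le\frac5\rho\Theta(\tau)+\frac{\|V^\perp b(\ell(\tau))\|}\tau .$$

Changing variables from $\tau$ to $\ell$ shows that the last term has integral at most $2I/\rho$ over $[0,\tau_1]$. Gronwall's inequality and (21) give $\Theta(\tau_1)\le(3\lambda/\rho)e^{5\tau_0/\rho}$. Write $\ell_1=\ell(\tau_1)$. By (22) and (19),

$$\|W(\tau_1)-\overline W(\ell_1)\|_F\le\rho. \tag{23}$$

Together with $\|f(W_0)\|\le\lambda$, (19) and (21), this gives

$$\big|r^\parallel(\tau_1)-1+\langle\xi,b(\ell_1)\rangle\big|\le2\rho,\qquad\|r^\perp(\tau_1)\|\le2\rho .$$

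If $\ell_1=\Lambda$, then (20) would make $r^\parallel(\tau_1)$ negative. Hence $r^\parallel(\tau_1)=\rho$, and (20) gives $\ell_1\ge1-3\rho$. We conclude that

$$\ell_1\in[\tfrac12,\Lambda],\qquad\|r(\tau_1)\|\le3\rho. \tag{24}$$

**Part IV: Return to GDA.** There is $\eta_*>0$ such that, for all $\bar\eta\le\eta_*$ and $\mu\in(0,1]$, some $t_1\le\tau_0/\eta$ and $\ell_1\in[\frac12,\Lambda]$ satisfy

$$P_{t_1}\le4\rho,\qquad\|W_{t_1}-\overline W(\ell_1)\|_F\le2\rho .$$

Otherwise there would be a sequence of counterexamples with $\eta/\mu\to0$. Lemma A.7, (23) and (24) would then give a contradiction at $t_1=\lfloor\tau_1/\eta\rfloor$.

Decrease $\eta_*$ so that $\eta_*\le10^{-6}\kappa^{-3}$. Since $2\rho+64\kappa\rho\le R_1$, Part II allows us to apply Theorem A.2 from time $t_1$. Before $t_1$ we use (9) and $P_0=2\|r_0\|$. This gives

$$\|r_t\|\le4e^{3\tau_0}e^{-\eta t/(8\kappa)}\|r_0\|\qquad\text{for all }t.$$

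As $\tau_0$ and $\kappa$ are absolute constants, (6) yields (3). ∎

### A.6 Proof of Theorem 2.2

**(i)** By (T1) and Lemma A.5, condition (7) fails with probability at most $e^{-ck}+3e^{-n/50}$. Apply Lemma A.3 to $Z/\sigma_z$ and to $V^\top/\sigma_v$. Since $\sigma_z^2\ge1/6$ and $\|\cdot\|_1\le\sqrt k\|\cdot\|$ on $\mathbb R^k$, there is $a=a(\varepsilon)\in(0,1]$ such that

$$g(w)\ge a\|w\|,\qquad\|(V^\top u)_+\|\ge a\|u\|\qquad\text{for all }w,u. \tag{25}$$

The identity $\langle q(w),w\rangle=g(w)$ gives $\alpha_+(w)\ge a$ for $w\ne0$. Almost surely $q(0)=\frac1n\sum_iz_i\ne0$, so $\alpha_+(0)\ge a$ as well. Hence every $W$ is $a^{-4}$-regular. Theorem A.2 and (6) prove (i).

**(ii)** We may assume $\|\bar x\|=1$ and, by adjusting $c_\varepsilon$, that $m$ is large. Every $f(W)$ has the form $Gx$ with $x\ge0$, where $G=V/\sigma_v$. Apply (T4) to

$$\min_{x\ge0,\ \|x\|\le L}\|Gx-\bar x\|=\min_{x\ge0,\ \|x\|\le L}\ \max_{\|y\|=1}\ y^\top Gx-\langle y,\bar x\rangle .$$

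Let $\mathsf a^\perp$ be the component of $\mathsf a\in\mathbb R^m$ orthogonal to $\bar x$. In the comparison problem choose

$$y=\sqrt{1-\varepsilon/4}\;\frac{\mathsf a^\perp}{\|\mathsf a^\perp\|}-\frac{\sqrt\varepsilon}2\bar x.$$

For every $x\ge0$, the objective is then at least

$$\frac{\sqrt\varepsilon}2+\|x\|\Big(\sqrt{1-\varepsilon/4}\,\|\mathsf a^\perp\|-|\langle\mathsf a,\bar x\rangle|-\|\mathsf b_-\|\Big).$$

We have $\mathbb E\|\mathsf a^\perp\|\ge\sqrt{m-2}$ and $\mathbb E\|\mathsf b_-\|\le\sqrt{k/2}\le\sqrt{(1-\varepsilon/2)m}$. By (T1), the bracket is nonnegative except with probability $Ce^{-c_\varepsilon m}$, uniformly in $L$. Letting $t\uparrow\sqrt\varepsilon/2$ in (T4) and $L\to\infty$ proves (ii). ∎

### A.7 Proof of Theorem 2.3

A finite family positively spans if and only if it lies in no closed half-space whose boundary passes through the origin.

Suppose both families positively span. Rescale so that (7) holds. Compactness of the unit spheres gives (25) for some $a>0$. The proof of Theorem 2.2(i) then gives global trainability with a geometric rate.

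If the $v_j$ do not positively span, some unit vector $u$ has $V^\top u\le0$. For $\bar x=u$ we get $\langle u,r(W)\rangle\ge1$ for all $W$.

If the $z_i$ do not positively span, some $w\ne0$ has $Zw\le0$. Almost surely the $z_i$ are in general position, so those orthogonal to $w$ are linearly independent. A small perturbation of $w$ therefore makes every entry of $Zw$ negative. If all rows of $W_0$ equal this vector, then $W_t=W_0$ and $r_t=\bar x$ for all $t$.

Finally, Wendel (1962) proved that $N$ independent standard Gaussian vectors in $\mathbb R^D$ lie in such a half-space with probability $2^{-(N-1)}\sum_{i<D}\binom{N-1}i$. Independence of $V$ and $Z$ gives the formula. ∎

## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma A.3

Write $\|(Gu)_+\|_1=\max_{y\in[0,1]^N}y^\top Gu$ and apply (T4) over unit vectors $u$. Put $\tilde{\mathsf a}_i=\min((\mathsf a_i)_+,A)$. Since $\mathbb E(\mathsf a_i)_+^2=1/2$, we can choose $A=A(\varepsilon)$ with $\mathbb E\tilde{\mathsf a}_i^2\ge1/(2+\varepsilon/4)$.

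The choice $y=\tilde{\mathsf a}/A$ shows that the comparison problem has value at least $\|\tilde{\mathsf a}\|(\|\tilde{\mathsf a}\|-\|\mathsf b\|)/A$. By Hoeffding's inequality and (T1), except with probability $2e^{-c_\varepsilon N}$,

$$\|\tilde{\mathsf a}\|^2\ge\frac N{2+\varepsilon/3},\qquad\|\mathsf b\|^2\le\frac N{2+\varepsilon/2}.$$

On this event the value exceeds $c_\varepsilon N$. ∎

### B.2 Proof of Lemma A.4

Part (a) follows from (T1).

For (b), fix $S$ with $|S|\le\beta_1k$. By (T1), $\|V_S\|\le\frac12(\sqrt{\beta_1}+\sqrt{m/k}+\sqrt\zeta)$ except with probability $e^{-\zeta k/2}$. Choose $\beta_1\le\zeta/4$ so small that there are at most $e^{\zeta k/4}$ such sets, and take $m/k\le\zeta/4$. A union bound proves (b).

For (c), consider the slabs $\{v:|\langle v,u\rangle|\le\zeta\sigma_v/4\}$ with $\|u\|=1$. Each has probability at most $\zeta/4$. They are intersections of two half-spaces, so they have VC dimension $O(m)$. By (T3), each contains at most $\zeta k/2$ of the columns. For $|S|\ge\zeta k$ it follows that

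$$\sum_{j\in S}\langle v_j,u\rangle^2\ge\frac{\zeta k}2\cdot\frac{\zeta^2}{64k}=\frac{\zeta^3}{128}.\qquad∎$$

### B.3 Proof of Lemma A.5

The first claim says that $\|Z/\sigma_z\|\le2\sqrt{n+d}$. By (T1), it fails with probability at most $e^{-(n+d)/6}$.

For the second claim, let $\rho_{il}$ be the cosine of the angle between $z_i$ and $z_l$. The classical formula for Gaussian quadrant probabilities gives

$$\nu=\frac1{n^2}\sum_{i,l}\langle z_i,z_l\rangle\Big(\frac14+\frac{\arcsin\rho_{il}}{2\pi}\Big).$$

The terms with $\frac14$ have a nonnegative sum. Also $\rho\arcsin\rho\ge\rho^2$, with excess $\pi/2-1$ at $\rho=1$. Put $A=\frac1n\sum_iz_iz_i^\top/\|z_i\|$ and $L=\operatorname{tr}A=\frac1n\sum_i\|z_i\|$. Then

$$\nu\ge\frac1{2\pi}\Big(\|A\|_F^2+\frac{\pi/2-1}{n^2}\sum_i\|z_i\|^2\Big)\ge\frac{\pi/2-1}{2\pi}\,L^2\Big(\frac1d+\frac1n\Big).$$

The function $L$ is $n^{-1/2}$-Lipschitz in $Z$ and has mean at least $\sigma_z\sqrt{2d/\pi}$. So $L\ge\sigma_z\sqrt d/2$ except with probability $e^{-nd/23}$. On this event $\nu\ge(\pi/2-1)/(32\pi)>1/180$.

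For the third claim, call $z_i$ *short* if $\|z_i\|^2\le\theta\sigma_z^2d$. The chi-square Chernoff bound shows that this has probability at most $(e\theta)^{d/2}$. For small enough $\theta$, the probability that at least $\beta n/4$ vectors are short is at most $2^n(e\theta)^{\beta nd/8}\le e^{-nd}$. If $z_i$ is not short, then $\mathbb P_w(|\langle z_i,w\rangle|\le\theta\sigma)\le\sqrt\theta$, which we may take to be at most $\beta/4$.

Since $nd\ge(n+d)/2$, each of the three failure probabilities is at most $e^{-(n+d)/50}$. ∎

### B.4 Proof of Lemma A.6

For (a), we have $\|g(W_0)\|\le\|W_0Z^\top\|_F/\sqrt n$. The right side has second moment at most $k\sigma_w^2\min(n,d)\le8k\sigma^2$. It is $1$-Lipschitz in $W_0$, and $\sigma_w^2\le8\sigma^2$. By (T1), $\|g(W_0)\|\le4\sigma\sqrt k$ except with probability $e^{-ck}$. Given such a $W_0$, the vector $Vg(W_0)$ has independent centered Gaussian entries of variance at most $4\sigma^2$. A second use of (T1) proves (a).

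For (b), apply Hoeffding's inequality to the $k$ independent variables $\frac1n\#\{i:|\langle z_i,w_{0,j}\rangle|\le\theta\sigma\}$. They lie in $[0,1]$ and have mean at most $\beta/2$.

For (c), apply (T2) to the vectors $\|q(w_{0,j})\|v_j/\sigma_v$, whose second-moment matrix is $\nu I$. ∎

### B.5 Proof of Lemma A.7

By (9), $P_t\le e^{2\tau_0}P_0$ for $t\le\tau_0/\eta$. By (8), the linear interpolations of the iterates are uniformly Lipschitz, so a subsequence converges uniformly. Equation (8) also gives

$$\|e_t\|\le e^{-\mu t}\|e_0\|+(\eta/\mu)e^{2\tau_0}P_0.$$

Hence $h_{\lfloor\tau/\eta\rfloor}\to r(\tau)$ boundedly for each $\tau>0$.

Along a further subsequence, $q(w_{\lfloor\tau/\eta\rfloor,j})$ converges weakly in $L^2$ to some $p_j$. Passing to the limit in the summed updates gives $\dot w_j=\langle v_j,r\rangle p_j$. The inequality $g(y)\ge g(w)+\langle q(w),y-w\rangle$ also passes to the limit after integration against a nonnegative function of $\tau$. Taking $y$ in a countable dense set shows that $p_j\in\partial g(w_j)$ almost everywhere.

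Wherever $w_j$ and $g(w_j)$ are differentiable, the subgradient inequality for positive and negative time increments gives $\frac d{d\tau}g(w_j)=\langle p_j,\dot w_j\rangle$. Therefore

$$\frac d{d\tau}\|r\|^2=-2\sum_j\|p_j\|^2\langle v_j,r\rangle^2\le0.\qquad∎$$

### B.6 Proof of Lemma A.8

**Construction.** For $s\le0$ put $\gamma(s)=y(-s)$, where $y$ is the flow (T5) from $w_0$.

For $s\ge0$, note that the hyperplanes $z_i^\perp$ cut $\mathbb R^d$ into finitely many open cells, and $q$ is constant on each. Almost every $w_0$ lies in an open cell. Move with that cell's velocity $q$ until a hyperplane is reached.

Suppose that only one hyperplane $z_i^\perp$ is met at this point. Choose $z=\pm z_i/n$ with $\langle z,q\rangle>0$. Near the point,

$$g(w)=\langle q,w\rangle+\langle z,w\rangle_+ . \tag{26}$$

Continue into the next cell with velocity $q+z$. Since $\|q+z\|>\|q\|$, no cell is visited twice, and the construction has finitely many segments.

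We check that, for almost every $w_0$, two hyperplanes are never met at once. If $d=1$, no hyperplane is met, because $\frac d{ds}\|\gamma\|^2=2g(\gamma)\ge0$. If $d\ge2$, the $z_i$ are almost surely pairwise nonparallel. A crossing changes the line $x+sq$ into

$$\Big(I+\frac{zz^\top}{\langle z,q\rangle}\Big)x+s(q+z).$$

For a given sequence of cells, the last segment therefore lies on $Aw_0+\mathbb Rq$, where $q$ is fixed and $A$ is a fixed invertible matrix. This line meets a given subspace of codimension two only if $w_0$ lies in a proper subspace. There are finitely many sequences of cells and pairs of hyperplanes, so the exceptional set is null.

**Part (a).** For $s<0$ use (T5). For $s>0$, the derivative of $g\circ\gamma$ is $\|q(\gamma)\|^2$, which increases at each crossing.

**Part (b).** The set of times at which $w=\gamma\circ s$ is closed and contains $0$. It suffices to show that it is open. This is clear when the common point lies in an open cell. Otherwise the common point is a crossing, and (26) holds nearby. Define

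$$\Pi(w)=w-\frac{\langle z,w\rangle_+}{\langle z,q+z\rangle}\,z .$$

This map fixes the component orthogonal to $z$ and is strictly increasing along $z$, so it is injective.

We claim that $\frac d{d\tau}\Pi(w)=\dot s\,q$ at almost every nearby time. Where $\langle z,w\rangle\ne0$, this follows directly from (26). At almost every time with $\langle z,w\rangle=0$, we have $\langle z,\dot w\rangle=0$. There $\dot w=\dot s(q+uz)$ for some $u\in[0,1]$, and $\langle z,q+uz\rangle>0$. So $\dot s=0$, and both sides of the claim vanish.

By construction, $\Pi\circ\gamma$ is affine with slope $q$ near the crossing. Hence $\Pi(w)$ and $\Pi(\gamma\circ s)$ have the same derivative and agree at one time. They agree at all nearby times, and injectivity of $\Pi$ completes the proof. ∎
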